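# Strong monotonicity of the critical order three in a nonreflexive Banach space, and Hölder continuity of solution maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable nonreflexive Banach space and a demicontinuous operator $T$ from it to its dual, bounded on bounded sets, such that $\langle Tx-Ty,x-y\rangle\ge\|x-y\|^3$ for all $x,y$. The operator is not onto. The cubic modulus is exact: a nondecreasing modulus of monotonicity $\varphi$ occurs on the unit ball of some nonreflexive space if and only if $\varphi(t)=O(t^3)$. As an application, monotone parametric weak vector equilibrium problems with Lipschitz data and weakly compact convex constraints in the unit ball of this space have, after regularization by $T$, solution maps that are $1/3$-Hölder in the constraint set. No bounded continuous strongly convex function exists on that ball.

**Keywords:** Strong monotonicity, strong convexity, nonreflexive space, vector equilibrium problem, Hölder continuity.

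**MSC(2020):** Primary: 47H05; Secondary: 46B10, 49K40, 90C31.

## 1. Introduction

Let $X$ be a real Banach space and $K\subset X$ a convex set. Let $Y$ be a normed space ordered by a pointed closed convex cone $C$, and fix $e\in\operatorname{int}C$. Given $f:K\times K\to Y$, the weak vector equilibrium problem asks for $\bar x\in K$ such that
$$f(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$

Hölder estimates for its solutions usually rest on one of two hypotheses. The older one is strong monotonicity of some order $\alpha$; see Anh and Khanh [1] and Li and Li [10]. For a variational inequality with operator $T$, it reads
$$\langle Tx-Ty,x-y\rangle\ge h\|x-y\|^\alpha.\tag{1.1}$$
Anh, Khanh and Tam [2], and Preechasilp and Wangkeeree [13] in the vector case, use instead monotonicity together with strong convexity of order $\alpha$. For Lipschitz data, both hypotheses give the exponent $1/\alpha$ for perturbations of $K$.

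The reach of strong convexity is known: a ball carries a bounded continuous uniformly convex function only if the space is superreflexive [5, 8]. Hence the theorem of [13] cannot cover constraint sets that range over a ball of a nonreflexive space. Can strong monotonicity do so, and what is the best possible modulus?

The aim of this paper is to answer this question exactly. The main result, Theorem 3.8, gives an operator satisfying (1.1) with $\alpha=3$ on the whole of a nonreflexive space. It is demicontinuous and not onto, so (1.1) with $\alpha=3$ cannot replace reflexivity in the Browder–Minty theorem. A shorter complementary argument, Theorem 3.10, shows that the cubic modulus cannot be improved by any unbounded factor.

The difficulty is to reach the order three with no logarithmic loss. We split a function into components of different amplitudes, each of which carries a cubic monotone operator. Many components can share one oscillation, and then the sum of these operators is too weak. We add operators built from running minima, which make it costly for two distant components to share an oscillation.

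Our space is a function-space version of the interpolation spaces studied by Pisier and Xu [12], which are nonreflexive but have nontrivial Rademacher type and cotype. Our key inequality is the analogue, with exponent three, of Ball's Markov cotype [3]. It contrasts with the recent theorem that nontrivial Markov *type* forces superreflexivity [11].

Section 2 introduces the space and collects known facts. Section 3 constructs the operator and proves that its modulus is optimal. Section 4 treats solution maps.

## 2. Preliminaries

We write $B_X$ for the closed unit ball and $d_H$ for the Hausdorff distance. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$. An operator is *demicontinuous* if it is norm-to-weak\* continuous. It has *modulus* $\varphi$ if $\langle Tx-Ty,x-y\rangle\ge\varphi(\|x-y\|)$ on its domain.

**Lemma 2.1.** *Let $X$ be a Banach space.*

(i) ([9]) *If $X$ is not superreflexive, there is $\vartheta>0$ such that, for every $N$, some $v^N_1,\dots,v^N_N\in B_X$ and $v_1^*,\dots,v_N^*\in B_{X^*}$ satisfy $\langle v_i^*,v_j^N\rangle=\vartheta$ for $i\le j$ and $\langle v_i^*,v_j^N\rangle=0$ for $i>j$.*

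(ii) ([14]) *A monotone operator $B_X\to X^*$ is bounded near $0$.*

(iii) ([4]) *Let $K\subset X$ be nonempty, convex and weakly compact. Let $\phi:K\times K\to\mathbb R$ be continuous along segments in its first variable, and convex and continuous in its second. If $\phi(x,x)=0$ and $\phi(x,y)+\phi(y,x)\le0$ for all $x,y$, then $\phi(\bar x,\cdot)\ge0$ for some $\bar x\in K$.*

Let $E$ be the space of continuous piecewise affine functions on $[0,1]$, and let $E_0=\{x\in E:x(0)=0\}$. Let $V$ denote total variation. For $x\in C[0,1]$ put
$$V_\delta(x)=\inf\{V(g):g\in E,\ \|x-g\|_\infty\le\delta\},\qquad \|x\|^3=\int_0^\infty\delta\,V_\delta(x)\,d\delta .$$
The integral is convex, even and homogeneous of degree three. Hence $\|\cdot\|$ is a seminorm where it is finite.

If $x(0)=0$, then $V_\delta(x)\ge\|x\|_\infty-2\delta$, and so
$$\|x\|_\infty\le3\|x\|.\tag{2.1}$$
By Fatou's lemma, $\|\cdot\|$ is lower semicontinuous for uniform convergence. Thus the continuous functions with $x(0)=0$ and $\|x\|<\infty$ form a Banach space.

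**Definition 2.2.** $\mathcal X$ is the closure of $E_0$ in this space.

On $E_0$ we have $\|x\|\le V(x)=\|x'\|_{L_1}$, so $\mathcal X$ is separable. Point evaluations are continuous by (2.1). The bounded sequence $x_n(t)=\min(nt,1)$ has a discontinuous pointwise limit, so it has no weak cluster point. Hence **$\mathcal X$ is not reflexive**.

Let $N_\delta(u)$ be the largest number of intervals $[a,b]$ with disjoint interiors and $|u(b)-u(a)|\ge\delta$.

**Lemma 2.3.** *For $u\in E$, we have $\|u\|^3\le4\int_0^\infty\delta^2N_\delta(u)\,d\delta$.*

*Proof.* Put $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$ with $|u(t)-u(t_k)|=\delta$. Interpolate $u$ affinely at these points, and continue by a constant after the last one. This gives $V_{2\delta}(u)\le\delta N_\delta(u)$. Now integrate. □

**Definition 2.4.** $Z$ is the convex set of finitely supported families $z=(x_j,w_j)_{j\in\mathbb Z}$ in $E\times E$ such that
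$$\|x_j\|_\infty\le2^{-j},\qquad |x_j'|\le w_j'\quad\text{a.e.}$$
On its linear span we define the linear maps
$$\Sigma z=\sum_jx_j,\qquad P(z)=\sum_j4^{-j}\big(w_j(1)-w_j(0)\big).$$

**Lemma 2.5.** *For each $x\in E$ there is $z\in Z$ with $\Sigma z=x$ and $P(z)\lesssim\|x\|^3$.*

*Proof.* Put $\delta_j=2^{-j-2}$. Choose $g_j\in E$ with $\|x-g_j\|_\infty\le\delta_j$ and $V(g_j)\le2V_{\delta_j}(x)$. If $V_{\delta_j}(x)=0$, a constant will do. We may take $g_j=0$ for very negative $j$. We may also take $g_j=x$ for large $j$, since $V_\delta(x)\to V(x)$ as $\delta\to0$.

Set $x_j=g_j-g_{j-1}$ and $w_j(t)=\int_0^t|x_j'|$. Then $z\in Z$ and $\Sigma z=x$. Since $V_\delta(x)$ is nonincreasing in $\delta$,
$$P(z)\lesssim\sum_j4^{-j}V_{\delta_j}(x)\lesssim\|x\|^3.\qquad\square$$

## 3. Strong monotonicity of order three

We first build monotone operators on $Z$, and then transfer them to $\mathcal X$. Write $z=(x_j,w_j)_j$ and $\tilde z=(\tilde x_j,\tilde w_j)_j$. Whenever a pair $i\le j$ is considered, put
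$$G=2^{(j-i)/4},\qquad\kappa_l=\frac{2^l}{48G}\quad(l=0,1,2,\dots).$$

**Definition 3.1.** A *test* $\omega$ at $(i,j)$ consists of a weight $c_\omega$, functions $q(z;s)\ge0$ and linear functionals $\ell_z(\cdot\,;s)$, where $z\in Z$ and $s\in[0,1]$. We use the following tests at every pair $i\le j$.

(I) Take $c_\omega=G$, $q(z;s)=|x_j(s)|$ and $\ell_z(\tilde z;s)=\pm\tilde x_j(s)$. The sign is that of $x_j(s)$, and is $+$ if $x_j(s)=0$.

(II) For each $l\ge0$ and $\sigma,\tau\in\{-1,1\}$, take $c_\omega=G^32^{l/4}$ and
$$y_z=\sigma x_j-\kappa_l(2w_i+\tau x_i),\qquad q(z;s)=y_z(s)-\min_{[0,s]}y_z .$$
Let $t_z(s)$ be the last minimizer of $y_z$ on $[0,s]$. It is also the last zero of $q(z;\cdot)$ in $[0,s]$. Put
$$\ell_z(\tilde z;s)=y_{\tilde z}(s)-y_{\tilde z}(t_z(s)).$$

(III) Take the mirror images of the tests (II), with the same weights. That is, apply (II) to the reflected family $(x_j(1-\cdot),-w_j(1-\cdot))_j$ at the point $1-s$.

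In every case,
$$\ell_z(\tilde z;s)\le q(\tilde z;s),\qquad\ell_z(z;s)=q(z;s).\tag{3.1}$$
For a test $\omega$ at $(i,j)$, define
$$A_\omega(z;\tilde z)=2\int q(z;s)\,\ell_z(\tilde z;s)\,dw_i(s)-\int q(z;s)^2\,d\tilde w_i(s).$$
This is linear in $\tilde z$ on the span of $Z$. Put
$$\mathcal E_\omega(z,\tilde z)=A_\omega(z;z-\tilde z)+A_\omega(\tilde z;\tilde z-z),\qquad\mathcal E=\sum_\omega c_\omega\mathcal E_\omega .$$
The operator $A_\omega$ comes from the convex–concave function $\int q(z;s)^2d\tilde w_i(s)$ by Rockafellar's construction [15], restricted to the diagonal.

Given $z,\tilde z\in Z$, we use the notation
$$u_j=\tilde x_j-x_j,\qquad m_i=dw_i+d\tilde w_i,\qquad z^k=z+\tfrac k3(\tilde z-z)=(x_j^k,w_j^k)_j .$$
The measures $m_i$ have no atoms, and
$$|du_i|\le m_i,\qquad\tfrac13m_i\le dw_i^k\le\tfrac23m_i\quad(k=1,2).\tag{3.2}$$
Define $D_{ij}(s)\in[0,\infty]$ by
$$D_{ij}(s)^2=\sum_{k=1,2}\ \sum_\omega2^{l/4}\,\ell_{z^k}(\tilde z-z;s)^2,$$
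where the inner sum runs over the tests (II) and (III) at $(i,j)$.

**Lemma 3.2.** *Each $\mathcal E_\omega$ is nonnegative, and*
$$\mathcal E(z,\tilde z)\ge\frac19\sum_{i\le j}\int\big(G\,u_j^2+G^3D_{ij}^2\big)\,dm_i .$$

*Proof.* Fix $\omega$, omit $s$, and put
$$b(z,\tilde z)=q(\tilde z)^2-2q(z)\ell_z(\tilde z)+q(z)^2 .$$
By (3.1), $b\ge0$. If $\Delta=\ell_z(\tilde z-z)\ge0$, then $q(\tilde z)\ge q(z)+\Delta$, and so $b(z,\tilde z)\ge\Delta^2$. Moreover,
$$A_\omega(z;\tilde z-z)=\int\big(2q(z)\ell_z(\tilde z)-q(z)^2\big)\,dw_i-\int q(z)^2\,d\tilde w_i .\tag{3.3}$$
Adding the same identity with $z$ and $\tilde z$ exchanged gives
$$\mathcal E_\omega(z,\tilde z)=\int b(z,\tilde z)\,dw_i+\int b(\tilde z,z)\,d\tilde w_i\ge0 .$$
By telescoping,
$$\mathcal E_\omega(z,\tilde z)=3\sum_{k=0}^2\mathcal E_\omega(z^k,z^{k+1})\ge3\sum_{k=1,2}\int\big(b(z^k,z^{k-1})+b(z^k,z^{k+1})\big)\,dw_i^k .$$
At each $s$, one of the numbers $\ell_{z^k}(z^{k\pm1}-z^k)=\pm\frac13\ell_{z^k}(\tilde z-z)$ is nonnegative. With (3.2), this yields
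$$\mathcal E_\omega(z,\tilde z)\ge\frac19\sum_{k=1,2}\int\ell_{z^k}(\tilde z-z)^2\,dm_i .$$
Multiply by $c_\omega$ and sum. □

**Lemma 3.3.** *For each $z\in Z$ there are numbers $\beta_\omega(z)\ge0$ such that*
$$A_\omega(z;\tilde z-z)\le\beta_\omega(z)\quad\text{for all }\tilde z\in Z,\qquad\sum_\omega c_\omega\beta_\omega(z)\lesssim P(z).$$

*Proof.* By (3.1) and (3.3),
$$A_\omega(z;\tilde z-z)\le\int_{\{q(z;\cdot)>0\}}q(\tilde z;s)^2\,dw_i(s).$$
Put $p_i=4^{-i}V(w_i)$ and $n=j-i$. For the test (I) we can take $\beta_\omega=4^{-n}p_i$.

Consider a test (II). Since $2\tilde w_i+\tau\tilde x_i$ is nondecreasing, $q(\tilde z;s)\le2^{1-j}$. Let $a<b$ be the endpoints of a component of $\{q(z;\cdot)>0\}$. Then $y_z(b)\ge y_z(a)$, whence
$$\kappa_l\big(w_i(b)-w_i(a)\big)\le|x_j(b)-x_j(a)|\le w_j(b)-w_j(a).$$
So the $dw_i$-measure of $\{q(z;\cdot)>0\}$ is at most $\min\{V(w_i),V(w_j)/\kappa_l\}$. Bounding the minimum by the geometric mean, we can take
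$$\beta_\omega=4\cdot2^{-n}\kappa_l^{-1/2}\sqrt{p_ip_j}.$$
The same holds for (III). Therefore
$$\sum_\omega c_\omega\beta_\omega\lesssim\sum_{n\ge0}\sum_i\Big(2^{-7n/4}p_i+2^{-n/8}\sqrt{p_ip_{i+n}}\sum_{l\ge0}2^{-l/4}\Big)\lesssim\sum_ip_i=P(z).\qquad\square$$

The next lemma is the main step. Call $[a,b]$ an *$(i,j,\eta)$-interval* if $|u_i(b)-u_i(a)|\ge\eta$ and, at one and the same endpoint, both $|u_i|\ge2\eta$ and $|u_j|\ge2\eta$.

**Lemma 3.4.** *Let $i\le j$ and $\eta>0$. Every $(i,j,\eta)$-interval $I$ satisfies at least one of the following:*

(a) $m_i\big(I\cap\{|u_j|\ge\eta\}\big)\ge\eta/2$;

(b) $m_i\big(I\cap\{|u_i|\ge\eta\}\big)\ge G\eta$;

(c) $m_i\big(I\cap\{D_{ij}\ge2^{-17}\eta/G\}\big)\ge\eta/32$.

*Proof.* Write $I=[a,b]$ and $m=m_i$. By reflection, we may assume that the distinguished endpoint is $a$. Suppose that (a) and (b) fail.

Let $a_1$ and $a_2$ be the first points of $I$ at which $|u_i-u_i(a)|$ equals $\eta/2$ and $\eta$, respectively. Put $J=[a_1,a_2]$. We have $|u_i|\ge\eta$ on $[a,a_2]$, so the failure of (b) gives
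$$m[a,a_2]<G\eta.\tag{3.4}$$
Also $m[a,a_1]\ge\eta/2$, so the failure of (a) gives $a_0\in[a,a_1]$ with $|u_j(a_0)-u_j(a)|\ge\eta$. Since $u_j=3(x_j^2-x_j^1)$, we can fix $k\in\{1,2\}$ such that $x=x_j^k$ satisfies
$$|x(a_0)-x(a)|\ge\eta/6.\tag{3.5}$$

*Step 1: a covering of $J$.* For $\sigma=\pm1$ and $l\ge0$, define the continuous function
$$R_l^\sigma(s)=\max_{0\le t\le s}\big\{\sigma(x(s)-x(t))-2\kappa_l\,m[t,s]\big\}\ge0 .$$
Take $s\in J$ such that $m[t,s]>0$ for all $t<s$. This holds for $m$-almost every $s$.

By (3.5), $|x(s)-x(t)|\ge\eta/12$ for $t=a$ or $t=a_0$. By (3.4), some $\sigma$ therefore satisfies $R_0^\sigma(s)\ge\eta/24$. Let $t_l$ be the last maximizer in the definition of $R_l^\sigma(s)$. As $l\to\infty$ we have $m[t_l,s]\to0$, so $t_l\to s$ and $R_l^\sigma(s)\to0$.

Using $t_l$ as a competitor for $R_{l+1}^\sigma(s)$ gives
$$R_l^\sigma(s)-R_{l+1}^\sigma(s)\le2\kappa_l\,m[t_l,s].$$
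Summation yields $\sum_l2^lm[t_l,s]\ge G\eta$. Since $\sum_l2^{-l/8}<13$, some $l$ satisfies $2^{9l/8}m[t_l,s]\ge G\eta/13$. As $t_l$ is the last maximizer, $R_l^\sigma>0$ on $(t_l,s]$.

Thus $m$-almost every point of $J$ lies in a component $B$ of some set $\{R_l^\sigma>0\}$ such that
$$2^{9l/8}\,b_B\ge G\eta/13,\qquad\text{where }b_B=\min\{m(B),G\eta\}.\tag{3.6}$$
These components are relatively open intervals of $[0,1]$. Choose a minimal finite family of them that covers $J$ up to a set of measure at most $\eta/4$. Each member meets $J$, and no point lies in more than two members. At most four members are not contained in $J$, because each such member contains an endpoint of $J$. By (3.4),
$$\sum_Bb_B\le6G\eta .$$

Let $o_B$ be the oscillation of $u_i$ on $B\cap J$. Since $|u_i(a_2)-u_i(a_1)|\ge\eta/2$ and $|du_i|\le m$, we have $\sum_Bo_B\ge\eta/4$. Call $B$ *good* if $o_B\ge b_B/(48G)$. The other members contribute at most $\eta/8$, so
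$$\sum_{B\text{ good}}o_B\ge\eta/8.\tag{3.7}$$

*Step 2: the estimate on a good interval.* Let $B$ be good, with parameters $l$ and $\sigma$. Consider the two tests (II) with these parameters and $\tau=\pm1$. By (3.2),
$$d(2w_i^k+\tau x_i^k)\le2m .$$
So both tests satisfy $q(z^k;\cdot)\ge R_l^\sigma>0$ on $B$. Consequently, for each of them, $t_{z^k}(s)$ is constant on $B$.

Subtract the two values of $\ell_{z^k}(\tilde z-z;s)$. The terms $u_j(s)$ and $\tilde w_i(s)-w_i(s)$ cancel, and what remains on $B$ is $\pm2\kappa_l(u_i(s)-c_B)$ for a constant $c_B$. By (3.6),
$$D_{ij}(s)\ge2^{l/8}\kappa_l\,|u_i(s)-c_B|\ge\frac{\eta}{624\,b_B}\,|u_i(s)-c_B|\qquad(s\in B).$$

Put $S_B=\{s\in B\cap J:|u_i(s)-c_B|\ge o_B/4\}$. The set $u_i(S_B)$ has length at least $o_B/2$, so $m(S_B)\ge o_B/2$. On $S_B$ we have
$$D_{ij}\ge\frac{\eta}{624\cdot4\cdot48\,G}\ge\frac{2^{-17}\eta}{G}.$$
No point lies in more than two sets $S_B$. By (3.7), their union has measure at least $\eta/32$. This is (c). □

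**Lemma 3.5.** *For all $z,\tilde z\in Z$, we have $\|\Sigma\tilde z-\Sigma z\|^3\lesssim\mathcal E(z,\tilde z)$.*

*Proof.* Let $N^{ij}_\eta$ be the largest number of $(i,j,\eta)$-intervals with disjoint interiors. By Lemma 3.4,
$$\eta N^{ij}_\eta\le2m_i\{|u_j|\ge\eta\}+G^{-1}m_i\{|u_i|\ge\eta\}+32\,m_i\{D_{ij}\ge2^{-17}\eta/G\}.$$
Multiplying by $\eta$ and integrating gives
$$\int_0^\infty\eta^2N_\eta^{ij}\,d\eta\lesssim G^{-1}\int\big(Gu_j^2+u_i^2+G^3D_{ij}^2\big)\,dm_i .$$
The middle term is controlled by the test (I) at $(i,i)$. Hence Lemma 3.2 yields, for each $n\ge0$,
$$\sum_i\int_0^\infty\eta^2N_\eta^{i,i+n}\,d\eta\lesssim2^{-n/4}\,\mathcal E(z,\tilde z).\tag{3.8}$$

Put $u=\sum_ru_r$, and suppose that $|u(b)-u(a)|\ge\delta$. Let $d_r=|u_r(b)-u_r(a)|$. Assign to each $r$ an endpoint at which $|u_r|\ge d_r/2$. The set $S$ of indices assigned to one of the two endpoints satisfies $\sum_{r\in S}d_r\ge\delta/2$.

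Let $r_0$ maximize $d_r$ on $S$. Since $\sum_{r\in\mathbb Z}(1+|r-r_0|)^{-2}<3$, there is $r\in S$ with
$$d_{r_0}\ge d_r\ge\frac{\delta}{6(1+n)^2},\qquad n=|r-r_0| .$$
Put $i=\min\{r,r_0\}$ and $\eta_n=\delta/(24(1+n)^2)$. Then $[a,b]$ is an $(i,i+n,\eta_n)$-interval. It follows that
$$N_\delta(u)\le\sum_{n\ge0}\sum_iN^{i,i+n}_{\eta_n}.$$
By Lemma 2.3 and (3.8),
$$\|u\|^3\lesssim\sum_{n\ge0}(1+n)^62^{-n/4}\,\mathcal E(z,\tilde z)\lesssim\mathcal E(z,\tilde z).\qquad\square$$

**Example 3.6.** The tests (I) alone do not give Lemma 3.5. Cut a tent function of height $\delta=2^{-n}$ into $n$ horizontal layers $\tilde x_1,\dots,\tilde x_n$ of equal height, numbered from the bottom. Let $\tilde w_j$ be their variation functions, and take $z=0$. The tests (I) with $i<j$ contribute nothing, and those with $i=j$ contribute $\frac23\delta^3/n^2$ in total. The running minima recover the lost factor $n^2=\log_2^2(1/\delta)$.

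We now pass to $\mathcal X$, using resolvents of reversible chains as in Ball [3].

**Lemma 3.7.** *There is an absolute constant $L_0$ such that, for all $y_1,\dots,y_N\in\mathcal X$ and all symmetric weights $a_{pr}\ge0$,*
$$\sum_{p,r}a_{pr}\|y_p-y_r\|^3\le2L_0\sum_p\|y_p\|^2\,\Big\|\sum_ra_{pr}(y_p-y_r)\Big\|.\tag{3.9}$$

*Proof.* By density, assume that $y_p\in E_0$. Put $d_p=\sum_ra_{pr}(y_p-y_r)$, and take arbitrary numbers $\varepsilon_p>0$. Lemma 2.5 gives $\hat z_p\in Z$ with
$$\Sigma\hat z_p=y_p+d_p/\varepsilon_p,\qquad P(\hat z_p)\lesssim\|y_p+d_p/\varepsilon_p\|^3 .$$
Consider the linear system
$$\sum_ra_{pr}(z_p-z_r)=\varepsilon_p(\hat z_p-z_p),\qquad p=1,\dots,N.\tag{3.10}$$
By the discrete maximum principle, it has a unique solution, and each $z_p$ is a convex combination of the $\hat z_r$. Thus $z_p\in Z$. Applying $\Sigma$ and using uniqueness gives $\Sigma z_p=y_p$. Summing (3.10) over $p$ gives
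$$\sum_p\varepsilon_pP(z_p)=\sum_p\varepsilon_pP(\hat z_p).$$

For each test, symmetry, (3.10) and Lemma 3.3 give
$$\sum_{p,r}a_{pr}\mathcal E_\omega(z_p,z_r)=2\sum_p\varepsilon_pA_\omega(z_p;\hat z_p-z_p)\le2\sum_p\varepsilon_p\beta_\omega(z_p).$$
Multiply by $c_\omega$ and sum. By Lemmas 3.3 and 3.5,
$$\sum_{p,r}a_{pr}\|y_p-y_r\|^3\lesssim\sum_p\varepsilon_pP(z_p)\lesssim\sum_p\varepsilon_p\|y_p+d_p/\varepsilon_p\|^3.\tag{3.11}$$
Finally, $\inf_{\varepsilon>0}\varepsilon(A+B/\varepsilon)^3\le8A^2B$ for all $A,B\ge0$. □

**Theorem 3.8.** *On the separable nonreflexive Banach space $\mathcal X$ there is a demicontinuous operator $T:\mathcal X\to\mathcal X^*$ that is not onto and satisfies, for all $x,y\in\mathcal X$,*
$$\langle Tx-Ty,x-y\rangle\ge\|x-y\|^3,\qquad\|Tx\|\lesssim(1+\|x\|)^2 .$$

*Proof.* *Step 1: an invariant operator.* The maps $S:\mathcal X\to\mathcal X^*$ with $\|Sx\|\le L_0\|x\|^2$ form a convex set that is compact for pointwise weak\* convergence. Let $\mathcal K$ be the closed convex subset of maps with modulus $t^3$.

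Suppose that $\mathcal K$ is empty. By compactness, its defining inequalities are inconsistent on finitely many distinct points $y_p$. Finite-dimensional separation gives symmetric weights $a_{pr}\ge0$ with
$$\max_S\sum_{p,r}a_{pr}\langle Sy_p-Sy_r,y_p-y_r\rangle<\sum_{p,r}a_{pr}\|y_p-y_r\|^3 .$$
The maximum equals the right side of (3.9), a contradiction. Thus $\mathcal K\ne\emptyset$.

Fix an increasing piecewise affine homeomorphism $\chi$ of $[0,1]$ with $\chi(t)<t$ on $(0,1)$. Then $Ux=x\circ\chi$ is a surjective linear isometry of $\mathcal X$. The continuous affine map $S\mapsto U^*SU$ preserves $\mathcal K$. By the Markov–Kakutani theorem, it has a fixed point $S\in\mathcal K$. Since $S0=0$, this operator satisfies, for all $y\in\mathcal X$ and $n\ge1$,
$$\langle Sy,y\rangle\ge\|y\|^3,\qquad\langle Sy,2y-U^ny-U^{-n}y\rangle\ge\|y-U^ny\|^3.\tag{3.12}$$

*Step 2: smoothing.* Put
$$p(x;v)=\inf_{\rho>0}\ \sup_{\|y-x\|<\rho}\langle Sy,v\rangle .$$
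This function is upper semicontinuous in $x$ and sublinear in $v$, with $|p(x;v)|\le L_0\|x\|^2\|v\|$. It also satisfies
$$p(x;y-x)+p(y;x-y)\le-\|x-y\|^3.\tag{3.13}$$
In particular, for $s<t$,
$$p(x+sv;v)\le-p(x+tv;-v)\le p(x+tv;v).$$
So on each line in the direction $v$, the equality $p(\cdot\,;-v)=-p(\cdot\,;v)$ fails at only countably many points.

Let $(v_n)_{n\ge1}$ be dense in $B_{\mathcal X}$. Let $\theta_n$ be independent random variables, uniform on $[0,1]$, and put $\Xi=\sum_n2^{-n}\theta_nv_n$. For $0<\rho<1$ define
$$\langle T_\rho x,v\rangle=\mathbb E\,p(x+\rho\Xi;v).$$
By Fubini's theorem, the right side changes sign when $v_n$ is replaced by $-v_n$. By continuity it is odd in $v$, and therefore linear.

By Fatou's lemma, it is upper semicontinuous in $x$ for both $v$ and $-v$. Hence $T_\rho$ is demicontinuous. It has modulus $t^3$ by (3.13), and
$$\|T_\rho x\|\le L_0(\|x\|+\rho)^2,\qquad\langle T_\rho x,v\rangle\ge\inf_{\|y-x\|\le2\rho}\langle Sy,v\rangle.\tag{3.14}$$

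*Step 3: a missing value.* Let $\delta_1\in\mathcal X^*$ be evaluation at $1$. Suppose that for every $\rho$ some $x_\rho$ satisfies $T_\rho x_\rho=\delta_1$.

Take $v=x_\rho$ in (3.14). By (2.1) and (3.12), the points $x_\rho$ are bounded, and
$$\|x_\rho\|^3\le x_\rho(1)+O(\rho).\tag{3.15}$$
Next take $v=2x_\rho-U^nx_\rho-U^{-n}x_\rho$, which vanishes at $1$. Then (3.12) and (3.14) give $\|x_\rho-U^nx_\rho\|^3=O(\rho)$, uniformly in $n$.

As $n\to\infty$, $U^nx_\rho\to0$ pointwise on $[0,1)$. Hence $\|x_\rho\|_\infty\to0$ as $\rho\to0$, by (2.1). By (3.15), $\|x_\rho\|\to0$. Now (3.14) gives $\delta_1=0$, which is false. So $T=T_\rho$ has all the required properties for some $\rho$. □

**Remark 3.9.** With equal $\varepsilon_p$, inequality (3.11) is Ball's linear Markov cotype inequality with squares replaced by cubes. Ball derives the quadratic inequality from uniform convexity [3]. The space $\mathcal X$ has no equivalent uniformly convex norm.

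We next show that the cubic modulus is optimal. The proof uses iterated limits in the manner of Brunel and Sucheston [6], and a driftless symmetric random walk of the kind studied in [7].

**Theorem 3.10.** *Let $\varphi:[0,2]\to[0,\infty)$ be nondecreasing. The following are equivalent:*

(i) *the unit ball of some nonreflexive Banach space carries an operator with modulus $\varphi$;*

(ii) *the unit ball of some non-superreflexive Banach space carries such an operator;*

(iii) $\varphi(t)=O(t^3)$ *as* $t\to0$.

*Proof.* A multiple of the operator in Theorem 3.8 gives (iii)⇒(i), and (i)⇒(ii) is clear. Assume (ii), with operator $T:B_X\to X^*$. By Lemma 2.1(ii), there are $\rho\in(0,1)$ and $L$ with $\|Tx\|\le L$ on $\rho B_X$.

Fix $t>0$ so small that $k=\lfloor\rho\vartheta/(4t)\rfloor\ge6$, with $\vartheta$ as in Lemma 2.1(i). Dividing $[x,y]$ into $\lfloor\|x-y\|/t\rfloor$ equal parts when $\|x-y\|\ge t$, we obtain for all $x,y\in B_X$
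$$\langle Tx-Ty,x-y\rangle\ge\big(\|x-y\|/t-1\big)\varphi(t).$$

*Step 1: an order-invariant bifunction.* Let $\nu,\pi$ be probability measures supported in a finite set $s_1<\dots<s_r$ of real numbers. Let $d(\nu,\pi)$ be the uniform distance between their distribution functions. For $n_1<\dots<n_r\le N$ put
$$x=\rho\sum_a\nu\{s_a\}v^N_{n_a},\qquad y=\rho\sum_a\pi\{s_a\}v^N_{n_a}.$$
Then $\|x-y\|\ge\rho\vartheta\,d(\nu,\pi)$. Taking all limits along a fixed free ultrafilter, define
$$\Phi(\nu,\pi)=\lim_{n_1}\cdots\lim_{n_r}\lim_N\ \langle Tx,y-x\rangle .$$
Adding points of mass zero does not change this value. Hence $\Phi$ is well defined and affine in $\pi$. It is unchanged when both measures are pushed forward by the same increasing bijection of $\mathbb R$. Moreover, $|\Phi(\nu,\pi)|\le L\|\nu-\pi\|_1$ and
$$\Phi(\nu,\pi)+\Phi(\pi,\nu)\le-\big(\rho\vartheta\,d(\nu,\pi)/t-1\big)\varphi(t).\tag{3.16}$$

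*Step 2: a random walk.* Let $\gamma(s)=2s$ on $[0,1]$, $\gamma(s)=(s+3)/2$ on $[1,3]$, and $\gamma(s)=s$ elsewhere. Put $\gamma_j(s)=j+\gamma(s-j)$ for $0\le j<k$.

The function $\gamma+\gamma^{-1}-2\,\mathrm{id}$ is affine between consecutive integers. It equals $\frac12$ at $1$, equals $-\frac12$ at $2$, and vanishes at all other integers. So the sum of its integer translates is zero.

Start a walk at $k/2+1$, and at each step apply one of the $2k$ maps $\gamma_j^{\pm1}$, chosen uniformly. While the walk is in $[2,k]$, its steps have conditional mean zero and conditional variance at most $3/k$. Apply Chebyshev's inequality to the walk stopped on leaving $[2,k]$. The probability of leaving within $n$ steps is then at most
$$\frac{3n}{k(k/2-1)^2}\le\frac{48n}{k^3}.$$

Let $\Pi$ be the transition operator on measures, let $\nu_0$ be the initial point mass, and put $\varepsilon=100/k^3\le\frac12$. Define
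$$\nu_{n+1}=\varepsilon\nu_0+(1-\varepsilon)\Pi\nu_n .$$
Then $\|\nu_{n+1}-\nu_n\|_1\to0$. Also, $\nu_n$ is the law of the walk at an independent time with mean at most $1/\varepsilon$. Thus $\nu_n[2,k]\ge\frac12$.

*Step 3: conclusion.* Since $\gamma_j(j+1)=j+2$, we have $d(\nu_n,\gamma_j\nu_n)\ge\nu_n(j+1,j+2]$. The average of these distances over $j$ is therefore at least $1/(2k)$. By invariance, $\Phi(\nu_n,\gamma_j^{-1}\nu_n)=\Phi(\gamma_j\nu_n,\nu_n)$. Now (3.16) and the choice of $k$ give
$$\Phi(\nu_n,\nu_{n+1})=\varepsilon\Phi(\nu_n,\nu_0)+\frac{1-\varepsilon}{2k}\sum_j\big[\Phi(\nu_n,\gamma_j\nu_n)+\Phi(\gamma_j\nu_n,\nu_n)\big]\le2L\varepsilon-\frac{\varphi(t)}4 .$$
The left side tends to zero. Hence $\varphi(t)\le800L/k^3$, which proves (iii). □

## 4. Application

Let $T$ be the operator of Theorem 3.8, let $B=B_{\mathcal X}$, and put $L=\sup_{x\in B}\|Tx\|$. Let $\Lambda$ and $M$ be metric spaces, and write $[-e,e]=(e-C)\cap(C-e)$. We consider $K:\Lambda\rightrightarrows B$ and $g:B\times B\times M\to Y$ under the following assumptions.

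(A₁) Each $K(\lambda)$ is nonempty, convex and weakly compact, and $d_H(K(\lambda_1),K(\lambda_2))\le l\,d^\beta(\lambda_1,\lambda_2)$.

(A₂) $g(x,x,\mu)=0$ and $g(x,y,\mu)+g(y,x,\mu)\in-C$. The map $g$ is continuous in $x$ and $C$-convex in $y$.

(A₃) $g(x,y_1,\mu)-g(x,y_2,\mu)\in n\|y_1-y_2\|\,[-e,e]$.

(A₄) $g(x,y,\mu_1)-g(x,y,\mu_2)\in m\,d^\gamma(\mu_1,\mu_2)\|x-y\|^\theta\,[-e,e]$ for $x\ne y$, where $0\le\theta<3$.

For $h>0$, define the regularized bifunction and its solution map by
$$f(x,y,\mu)=g(x,y,\mu)+h\langle Tx,y-x\rangle e,$$
$$S_W(\lambda,\mu)=\{x\in K(\lambda):f(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in K(\lambda)\}.$$

**Corollary 4.1.** *Under* (A₁)–(A₄), *the sets $S_W(\lambda,\mu)$ are nonempty, and*
$$d_H\big(S_W(\lambda_1,\mu_1),S_W(\lambda_2,\mu_2)\big)\le\Big(\frac mh\Big)^{\frac1{3-\theta}}d^{\frac\gamma{3-\theta}}(\mu_1,\mu_2)+\Big(\frac{2l(n+hL)}h\Big)^{\frac13}d^{\frac\beta3}(\lambda_1,\lambda_2).$$

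*Proof.* We use the scalarization argument of [10, 13]. Let $\xi\in Y^*$ be nonnegative on $C$ with $\langle\xi,e\rangle=1$, and put $\phi_\mu=\langle\xi,f(\cdot,\cdot,\mu)\rangle$. Then
$$\phi_\mu(x,y)+\phi_\mu(y,x)\le-h\|x-y\|^3 .$$
By this and Lemma 2.1(iii), the scalar problem on $K(\lambda)$ has exactly one solution $x(\xi,\lambda,\mu)$. The sets $f(x,K(\lambda),\mu)+C$ are convex. By separation, $S_W(\lambda,\mu)$ consists precisely of these solutions as $\xi$ varies.

Fix $\xi$, and put $x_1=x(\xi,\lambda_1,\mu_1)$, $x=x(\xi,\lambda_1,\mu_2)$ and $x_2=x(\xi,\lambda_2,\mu_2)$. If $x_1\ne x$, then
$$h\|x_1-x\|^3\le\phi_{\mu_1}(x_1,x)-\phi_{\mu_2}(x_1,x)\le m\,d^\gamma(\mu_1,\mu_2)\|x_1-x\|^\theta .$$
The function $\phi_{\mu_2}$ is $(n+hL)$-Lipschitz in its second variable. Approximating $x_2$ by points of $K(\lambda_1)$, and $x$ by points of $K(\lambda_2)$, we get
$$h\|x-x_2\|^3\le-\phi_{\mu_2}(x,x_2)-\phi_{\mu_2}(x_2,x)\le2(n+hL)\,l\,d^\beta(\lambda_1,\lambda_2).$$
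The triangle inequality completes the proof. □

**Remark 4.2.** These are the exponents of [13, Theorem 3.7] for Lipschitz data and strong convexity of order three. Yet no bifunction satisfies the hypothesis (H₃) of [13] on $B$, for any order. Indeed, its scalarization would give a bounded continuous uniformly convex function on $B$, contrary to [5, 8]. Taking $g=0$ in Corollary 4.1 gives a $1/3$-Hölder selection of the nonempty weakly compact convex subsets of $B$.

For linear perturbations, the exponent obtained is optimal even among nonmonotone operators. Given $F:B_X\to X^*$ and a convex set $K\subset B_X$, put
$$S_F(K,x^*)=\{x\in K:\langle Fx-x^*,y-x\rangle\ge0,\ \forall y\in K\}.$$

**Corollary 4.3.** *Let $a>0$. There exist a nonreflexive Banach space $X$, an operator $F:B_X\to X^*$ and a constant $H>0$ such that*
$$\|x-y\|\le H\|x^*-y^*\|^a$$
*for all compact convex $K\subset B_X$, all $x^*,y^*\in X^*$, and all $x\in S_F(K,x^*)$ and $y\in S_F(K,y^*)$, if and only if $a\le1/2$.*

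*Proof.* For $F=T$ we have $\|x-y\|^3\le\langle x^*-y^*,x-y\rangle$. This gives $a=1/2$. Smaller exponents follow because $\|x-y\|\le2$.

Conversely, take $x\ne y$ in $B_X$ and $K=[x,y]$. Put $\Delta=\langle Fy-Fx,y-x\rangle$, and choose a unit functional $v^*$ with $\langle v^*,y-x\rangle=\|y-x\|$. Then
$$x\in S_F(K,Fx),\qquad y\in S_F\Big(K,\ Fx+\frac{\max\{\Delta,0\}}{\|y-x\|}\,v^*\Big).$$
The assumed estimate gives $\Delta\ge H^{-1/a}\|x-y\|^{1+1/a}$. By Theorem 3.10, $1+1/a\ge3$. □

## 5. Conclusions

On balls of Banach spaces, strong monotonicity reaches further than strong convexity. Outside superreflexive spaces its best modulus is exactly cubic, and this modulus is attained on the whole of the nonreflexive space $\mathcal X$. For weakly compact convex constraints in the unit ball of $\mathcal X$, it gives the Hölder exponent $1/3$ for perturbations of the constraint set and the optimal exponent $1/2$ for linear perturbations. We have proved only demicontinuity of the operator, and have not determined whether it can be chosen norm continuous.
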